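# Do We Need Gold Samples When a Wrong Label Wins the Vote?

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that learn under label noise without clean (gold) samples usually assume that the true label is the most frequent label of each class. In standard flip benchmarks, each of $K$ classes is flipped to $k$ randomly chosen classes, and learning has been considered infeasible once the noise rate reaches $k/(k+1)$. We study this regime for non-overlapping classes with plentiful noisy data. First, we show that a weighting network can be trained at every noise rate. A meta objective that uses no labels has an expected gradient proportional to the clean meta-gradient, and it estimates clean accuracy at the optimal worst-case rate. Second, we determine how many gold samples are needed for the classification error to vanish as $K$ grows. The sharp threshold is $\max\{0,\ln\rho\}$ per class, for an explicit $\rho\le k$, and a polynomial-time learner attains it without knowing the distribution of the noise rates. For worst-case rates the threshold is $\ln k$. Thus flip noise with one target never requires gold samples, while flip noise with two targets can require $\ln 2$ per class.

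## 1. Introduction

Noisy labels carry two kinds of information: they tell us which inputs belong together, and they tell us what each class is called. The first kind survives heavy corruption, since different classes typically have different distributions of noisy labels. The second kind is fragile, and existing methods recover it in one of two ways.

The first group of methods assumes that the true label dominates. Conditions of this type underlie robust losses [5], validation with noisy labels [6], and estimation of the noise transition matrix [7, 8]. Some assumption is unavoidable, because permuting the rows of an arbitrary transition matrix can explain the same data with different class names [10].

The second group uses gold samples, either to estimate the transition matrix [4] or to learn sample weights, as in Meta-Weight-Net [2, 3]. Ghosh and Lan [1] showed that the weighting network can be trained on noisy meta samples instead, provided that the noise is uniform and the meta loss is symmetric. They also considered noise with one or two random flip targets per class. They described learning as infeasible from rates $1/2$ and $2/3$ onward, where the true label stops winning the vote. Beyond these rates their meta objective is indeed minimized by a classifier that is wrong on every class.

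However, random flips have a property that voting ignores. Every label is the true label of exactly one class, whereas flip targets collide. We ask how much this property reveals, and how many gold samples must make up the rest.

**Contributions** First, we show that collisions between classes determine the clean meta-gradient of the weighting network at every noise rate (Theorem 1). This holds even though the classifier is fitted to the same flip targets. The resulting estimate of clean accuracy has mean squared error $O(K^{-1/2})$ uniformly over the noise models, which is optimal (Theorem 2).

Second, we find the exact number of gold samples per class needed for vanishing error (Theorem 3 and Corollary 4). The benchmarks of [1] are learnable without gold samples at every rate below one, with a single exception: two targets at rate exactly $2/3$.

The second result concerns a planted matching problem, and the form of our threshold follows Ding, Wu, Xu and Yang [13]. They assume independent edge weights with known laws. Our rates may be arbitrarily dependent within a class, and our learner recovers their law through Theorem 1.

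## 2. Problem Setup and Label Noise

The inputs fall into $K$ disjoint *groups* of equal probability. All inputs in group $i$ have true label $\sigma(i)$, where the *naming* $\sigma$ is an unknown, uniformly random permutation of $\{1,\dots,K\}$.

Under *flip-$k$ noise*, $1\le k\le K-1$, each group independently draws $k$ distinct targets uniformly from its wrong labels. Independently of the targets, it draws positive rates $r=(r_0,\dots,r_k)$ from a law $\nu$. Its noisy label is the true label with probability $r_0$ and the $j$-th target with probability $r_j$. We write this distribution as a *row* $T_i\in\mathbb R^K$.

Without loss of generality, $\nu$ is symmetric in $r_1,\dots,r_k$. We assume nothing else about it; in particular, $r_0$ may be the smallest rate. The flip and flip2 models of [1] have $k=1,2$ and $r=(1-\eta,\eta/k,\dots,\eta/k)$. Our proofs never use that the rates sum to one, so a row may also hold label counts.

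The learner sees the groups and their rows. This idealizes an expressive classifier fitted to unlimited noisy data, which outputs $T_i$ on group $i$. The learner also receives a Poisson number of random gold samples with mean $gK$. Each group therefore has its name revealed independently with probability $1-e^{-g}$.

The learner outputs a label $\hat\sigma(i)$ for each group, and its clean test error is
$$
\mathrm{err}=\frac1K\sum_{i=1}^K\Pr[\hat\sigma(i)\ne\sigma(i)].
$$
Naming a group correctly also yields perfect sample weights on it, since we then know which of its training labels are clean.

## 3. Methodology

We first recover the clean meta-gradient without gold samples. We then use the same estimator to build a learner that needs as few gold samples as possible.

**Sample weighting under random flips.** A map $h$ from rows to $\mathbb R^K$ is *equivariant* if permuting the coordinates of $T$ permutes those of $h(T)$ in the same way. We consider classifiers whose predicted distribution on group $i$ is $f_\Theta(T_i)$, with $f_\Theta$ equivariant.

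For example, suppose a positive weighting network $\mathcal W(\cdot\,;\Theta)$ receives the losses $-\ln T_c$ of the unweighted fit. Minimizing the weighted cross-entropy gives
$$
f_\Theta(T)_c\ \propto\ T_c\,\mathcal W(-\ln T_c;\Theta)
$$
on the support of $T$. A suitable $\Theta$ can favor a minority label. The difficulty is to learn when it should.

Define the clean accuracy $A(\Theta)=\mathbb E\,f_\Theta(T_i)_{\sigma(i)}$. The clean meta loss under mean absolute error is $\mathcal L^{\rm meta}(\Theta)=2(1-A(\Theta))$. Whenever we differentiate in $\Theta$, we assume bounded derivatives.

Ghosh and Lan note that averaging over the flip targets makes the noisy meta-gradient proportional to the clean one. That calculation holds the classifier fixed, so it does not apply to $f_\Theta(T_i)$, which depends on the targets. We avoid this dependence by comparing each group only with the *other* groups.

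**Meta-gradients without meta labels.** Let $h,h'$ be equivariant maps whose coordinates sum to zero. Define
$$
m(h)=\mathbb E\,h(T_i)_{\sigma(i)},\qquad V(h)=\mathbb E\|h(T_i)\|^2,
$$
$$
U(h,h')=-\frac{K-1}{K^2}\sum_{i\ne j}\langle h(T_i),h'(T_j)\rangle .
$$
The quantity $m(h)$ involves the true labels, while $U$ is observable.

**Theorem 1.** *For every $k$ and $\nu$, if $V(h)$ and $V(h')$ are finite, then*
$$
\mathbb E\,U(h,h')=m(h)\,m(h'),\qquad \operatorname{Var}U(h,h')\le \frac{3V(h)V(h')}{K}.
$$

*Proof.* Condition on $\sigma$. Let $u=(1/K,\dots,1/K)$, and let $e_c$ be the $c$-th unit vector. The wrong labels of a group are exchangeable and the coordinates of $h$ sum to zero, so
$$
\bar h_i:=\mathbb E\,h(T_i)=\tfrac{K}{K-1}\,m(h)\,(e_{\sigma(i)}-u).
$$
For $i\ne j$ we have $\sigma(i)\neq\sigma(j)$, and hence $\langle e_{\sigma(i)}-u,e_{\sigma(j)}-u\rangle=-1/K$. Independence of the rows now gives the mean.

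Write $h(T_i)=\bar h_i+\xi_i$ and $h'(T_i)=\bar h'_i+\xi'_i$. Since $\sum_i\bar h_i=\sum_i\bar h'_i=0$, the random part of the sum defining $U$ is
$$
-\sum_i\big(\langle\xi_i,\bar h_i'\rangle+\langle\bar h_i,\xi_i'\rangle\big)+\sum_{i<j}\big(\langle\xi_i,\xi'_j\rangle+\langle\xi_j,\xi'_i\rangle\big).
$$
All the bracketed terms are uncorrelated. We have $V(h)=\|\bar h_i\|^2+\mathbb E\|\xi_i\|^2$, so by Cauchy–Schwarz the first sum has variance at most $KV(h)V(h')$.

The second sum has variance at most $2\operatorname{tr}(\Sigma\Sigma')$, where $\Sigma=\sum_i\mathbb E\,\xi_i\xi_i^\top$ and $\Sigma'$ is defined likewise. The matrix $\Sigma$ is invariant under label permutations and annihilates $u$. It is therefore a multiple of the projection onto $u^\perp$, and its trace is at most $KV(h)$. Thus $\operatorname{tr}(\Sigma\Sigma')\le K^2V(h)V(h')/(K-1)$. Adding the two variances and multiplying by $(K-1)^2/K^4$ proves the claim. ∎

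Taking $h=h'=f_\Theta-u$ gives a meta objective that needs only predictions on unlabeled inputs:
$$
B(\Theta)=K\,\big\|\mathbb E_x f_\Theta-u\big\|^2-\mathbb E_x\big\|f_\Theta-u\big\|^2=-\tfrac{K}{K-1}\,U(h,h).
$$
Here $\mathbb E_x$ averages over inputs for the realized noise. We apply Theorem 1 to $(h,h)$, using $V(h)\le1-1/K$, and to $(\partial_\Theta f_\Theta,h)$, one parameter at a time. This gives $\operatorname{Var}B(\Theta)\le3/K$ and
$$
\mathbb E\,B(\Theta)=-\frac{K}{K-1}\Big(A(\Theta)-\frac1K\Big)^2,\qquad
\mathbb E\,\nabla B(\Theta)=\frac{KA(\Theta)-1}{K-1}\,\nabla\mathcal L^{\rm meta}(\Theta). \tag{1}
$$
The expected gradient points in the clean direction whenever the classifier beats chance. This is the proportionality that [1] obtains for uniform noise, now without any condition on the noise rates.

For $k\le K-2$ we can also remove the unknown factor. Let $z(T)$ be the indicator vector of the support of $T$, minus $(k+1)u$. Then $m(z)=1-(k+1)/K$ is known and $V(z)=(k+1)m(z)$. Hence
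$$
\hat m(h)=\frac{U(h,z)}{m(z)}\quad\text{satisfies}\quad
\mathbb E\,\hat m(h)=m(h),\qquad \operatorname{Var}\hat m(h)\le\frac{3(k+1)V(h)}{K-k-1}. \tag{2}
$$
For example, let $\ell$ be a loss that treats labels alike and is symmetric in the sense of [1], meaning that $\sum_c\ell(c,f)$ is constant. Then $h(T)_c=\partial_\Theta\ell(c,f_\Theta(T))$ sums to zero, and (2) is an unbiased estimate of the clean meta-gradient.

For fixed $k$, Eq. (2) estimates accuracy with mean squared error $O(1/K)$. The next theorem gives the optimal rate when rows may be dense.

**Theorem 2.** *For any equivariant classifier $f$ with clean accuracy $A$, let $\hat A=1/K+\sqrt{\max\{0,U(f-u,f-u)\}}$. For every $k$ and $\nu$,*
$$
\mathbb E(\hat A-A)^2\le 2\sqrt{3/K}+8/K^2 .
$$
*Conversely, let $k=K-1$ and let $f$ be majority vote. Every estimator of $A$ without gold samples has mean squared error at least $cK^{-1/2}$ for some $\nu$, where $c>0$ is an absolute constant.*

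The proof is in the supplementary material.

**Naming the classes.** Even the best weighting function looks at one row at a time. We can do better by requiring the names to form a permutation. From now on, $k$, $\nu$ and $g$ are fixed and $K\to\infty$.

Let $\lambda$ be the average of $\nu$ over all permutations of the $k+1$ coordinates. Let $\varphi=d\nu/d\lambda$, chosen symmetric in the last $k$ coordinates. Write $r^{(j)}$ for $r$ with coordinates $0$ and $j$ exchanged, and define
$$
\rho=k\int\sqrt{\varphi(r)\,\varphi(r^{(1)})}\,d\lambda(r)\ \in[0,k],\qquad \mu=\rho e^{-g}.
$$
The integral is a Hellinger affinity. It measures how hard it is to notice that the true label and a target have exchanged rates.

For a group without a gold sample, define the score $S_{ic}$ as $\varphi$ evaluated at the positive entries of $T_i$, with $T_{ic}$ listed first. Put $S_{ic}=0$ if $T_{ic}=0$. For a group with a gold sample, put $S_{ic}=\mathbf 1[c=\sigma(i)]$. All supports containing a given true label are equally likely. The posterior probability of a naming $\sigma'$ is therefore proportional to $\prod_iS_{i\sigma'(i)}$.

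Our learner does not know $\varphi$, so it estimates these scores as follows.

1. Split $(0,\infty)$ into $2^J$ intervals by splitting $x/(1+x)$ dyadically, with $J=\lfloor\log_2\ln K\rfloor$. Products of $k+1$ such intervals are called *cells*.
2. For each cell $Q$ and each label $c$ in the support of $T$, list $T_c$ first and the other positive entries in random order. Let $h^Q(T)_c$ be the probability that this vector lies in $Q$, and let $h^Q(T)_c=0$ off the support. Subtract the average coordinate from $h^Q$ and apply (2). Call the result $\hat\nu(Q)$.
3. Put $\hat\varphi(r)=\max\{0,\hat\nu(Q)\}+K^{-1/4}$ for $r\in Q$, and form scores $\hat S$ from $\hat\varphi$. Output a permutation maximizing $\prod_i\hat S_{i\hat\sigma(i)}$.

The last step is a linear assignment problem, so the learner runs in polynomial time.

**Theorem 3.** *Vanishing error is achievable if and only if $\rho e^{-g}\le1$. More precisely:*

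*(a) The learner above, which knows neither $\nu$ nor $g$, satisfies*
$$
\limsup_{K\to\infty}\mathrm{err}\le 2\max\{0,\ln\rho-g\}.
$$

*(b) If $g<\ln\rho$, then every learner, even one that knows $\nu$, has $\liminf\mathrm{err}\ge c(\nu,g)>0$. If in addition $\nu$ is invariant under all coordinate permutations, then $\mu=ke^{-g}$ and*
$$
\liminf_{K\to\infty}\mathrm{err}\ge\frac{(\mu-1)^2}{4(k-1)\mu}.
$$

The proof is in the supplementary material. The theorem also settles the case in which the rates follow no common law.

**Corollary 4.** *Suppose an adversary chooses all the positive rates after seeing the targets, and let $\mu_0=ke^{-g}$. Vanishing error can be guaranteed if and only if $g\ge\ln k$. In that case, any permutation consistent with the supports and the gold samples has error $O(K^{-1/2})$. If $g>\ln k$, it names all classes correctly with probability at least $1-2\mu_0^2/(1-\mu_0)$.*

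*Proof.* The adversary may make all rates equal, so necessity follows from Theorem 3(b).

For sufficiency, draw an arc $i\to j$ if group $i$ has no gold sample and $\sigma(j)$ is one of its targets. A consistent permutation can misname only groups that lie on directed cycles. Each arc is present with probability $\mu_0/(K-1)$, and arcs with different tails are independent. Write $(K)_n=K(K-1)\cdots(K-n+1)$. For $2\le n\le K$,
$$
\frac{(K)_n}{(K-1)^n}=\frac K{K-1}\prod_{v=0}^{n-2}\Big(1-\frac v{K-1}\Big)\le2e^{-(n-2)^2/(2K)}. \tag{3}
$$
The expected number of groups on cycles is thus at most $2\sum_{n\ge2}\mu_0^ne^{-(n-2)^2/(2K)}$. This is $O(\sqrt K)$ for $\mu_0\le1$, and at most $2\mu_0^2/(1-\mu_0)$ for $\mu_0<1$. Markov's inequality gives the last claim. ∎

*Remark.* For majority vote, one flip target is harder than two. For the best learner the worst-case order is reversed. Misnaming a group forces a chain of further changes that must close into a cycle. With one target these chains cannot branch, and few groups lie on cycles. With two targets they branch, and gold samples must reach half of the groups to stop them.

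## 4. Examples

We evaluate the threshold analytically for several noise models.

| Noise model | $\rho$ | Gold samples per class |
|---|---|---|
| Flip, any law of the rates | at most $1$ | $0$ |
| Flip2, common rate $\eta\in(0,1)$, $\eta\ne2/3$ | $0$ | $0$ |
| Flip2, common rate $\eta=2/3$ | $2$ | $\ln2\approx0.69$ |
| Flip2, Dirichlet$(3,1,1)$ rates (mean noise 40%) | $1$ | $0$ |
| Flip2, Dirichlet$(2,1,1)$ rates (mean noise 50%) | $\pi/2$ | $\ln(\pi/2)\approx0.45$ |

**Common rate** If $r=(1-\eta,\eta/k,\dots,\eta/k)$, then $\nu$ is a point mass. So $\rho=0$ unless $\eta=k/(k+1)$, where $\rho=k$. For flip2 at $\eta=2/3$, Theorem 3(b) shows that every learner without gold samples has asymptotic error at least $1/8$.

**Class-dependent rates** For Dirichlet$(\alpha,\beta,\dots,\beta)$ rates, the Dirichlet integral gives
$$
\rho=k\,\frac{\Gamma\big((\alpha+\beta)/2\big)^2}{\Gamma(\alpha)\Gamma(\beta)}.
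$$
Variation between classes thus turns the single hard noise rate into a range of hard noise models.

**Finitely many noisy labels** Suppose the groups are known but only their label counts are observed. Put $a=1-\eta$ and $b=\eta/k$. Let the counts be independent Poisson variables with means $Na,Nb,\dots,Nb$, each conditioned to be positive. Summing the Poisson series gives
$$
\rho=k\,\frac{(e^{N\sqrt{ab}}-1)^2}{(e^{Na}-1)(e^{Nb}-1)}.
$$
Up to a term exponentially small in $N$, the condition for vanishing error becomes
$$
g+N\Big(\sqrt{1-\eta}-\sqrt{\eta/k}\Big)^2\ \ge\ \ln k .
$$
One gold sample is therefore worth $(\sqrt{1-\eta}-\sqrt{\eta/k})^{-2}$ noisy samples, on either side of the majority threshold.

## 5. Related Works

Our starting points are the meta-gradient identity and the random flip models of Ghosh and Lan [1]. Guarantees for noisy validation [6], transition matrix estimation [7, 8], and exact recovery of the Bayes classifier by ignoring the noise [9] use forms of dominance of the true label. Bakshi and Maity [10] show non-identifiability for unknown transition matrices. We replace dominance by randomness of the targets.

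Castelli and Cover [11] introduced the view that labeled samples serve to name known components. Dan et al. [12] recover the full permutation by matching, using on the order of $K\log K$ labeled samples. By Corollary 4, randomly flipped labels reduce this to $O(K)$ for fixed $k$ and fixed confidence, whatever their rates.

The objective $B$ rewards predictions that are confident and balanced across classes. Such objectives go back to Bridle, Heading and MacKay [16], and they serve as regularizers under label noise [17]. Peer losses [18] also use terms that pair different samples. Eq. (1) shows that one particular combination measures clean accuracy under random flips. The variance calculation in Theorem 1 is a Hoeffding decomposition [19].

The threshold for planted matching was studied by Moharrami, Moore and Xu [15], predicted for general weights by Semerjian, Sicuro and Zdeborová [14], and proved by Ding et al. [13]. With independent edges of average degree $d$, and known weight laws of Hellinger affinity $H$, the condition is $dH^2\le1$. Our union bound follows [13]. Their converse builds cycles of linear length by sprinkling independent edges. Ours uses cycles of polylogarithmic length through a single group, a truncated second moment, and square-root likelihood ratios in the manner of Weiss and Weinstein [20]. Dependent weights also arise in geometric matching [21], which is a different model. We are not aware of an earlier sharp threshold for gold samples under flip noise.

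## 6. Discussions and Future Works

Under random flips, losing the majority vote does not prevent learning. A weighting function is shared by all classes, so collisions between classes contain enough information to evaluate it. Gold samples are needed only to resolve the remaining ambiguity about individual names, and $\ln k$ per class always suffice.

Our results concern balanced, non-overlapping classes whose flip targets are independent and uniform. They do not cover systematic mutual confusion, such as cats and dogs exchanging labels. Eq. (1) holds for each fixed $\Theta$ and assumes that the prediction on a group depends only on its own row. We have not run experiments, and we leave the behavior of $B$ with shared features and online updates to future work. Another open question is how far the threshold falls when the learner chooses which groups receive gold labels.

## References

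[1] A. Ghosh and A. Lan. Do we really need gold samples for sample weighting under label noise? WACV, 2021.

[2] J. Shu, Q. Xie, L. Yi, Q. Zhao, S. Zhou, Z. Xu, and D. Meng. Meta-Weight-Net: Learning an explicit mapping for sample weighting. NeurIPS, 2019.

[3] M. Ren, W. Zeng, B. Yang, and R. Urtasun. Learning to reweight examples for robust deep learning. ICML, 2018.

[4] D. Hendrycks, M. Mazeika, D. Wilson, and K. Gimpel. Using trusted data to train deep networks on labels corrupted by severe noise. NeurIPS, 2018.

[5] A. Ghosh, H. Kumar, and P. S. Sastry. Robust loss functions under label noise for deep neural networks. AAAI, 2017.

[6] P. Chen, J. Ye, G. Chen, J. Zhao, and P.-A. Heng. Robustness of accuracy metric and its inspirations in learning with noisy labels. AAAI, 2021.

[7] X. Li, T. Liu, B. Han, G. Niu, and M. Sugiyama. Provably end-to-end label-noise learning without anchor points. ICML, 2021.

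[8] Z. Zhu, Y. Song, and Y. Liu. Clusterability as an alternative to anchor points when learning with noisy labels. ICML, 2021.

[9] Y. Zhu, J. Zhang, A. Gangrade, and C. Scott. Label noise: Ignorance is bliss. NeurIPS, 2024.

[10] S. Bakshi and S. Maity. Bayes classifier cannot be learned from noisy responses with unknown noise rates. arXiv:2304.06574, 2023.

[11] V. Castelli and T. M. Cover. On the exponential value of labeled samples. Pattern Recognition Letters, 1995.

[12] C. Dan, L. Leqi, B. Aragam, P. Ravikumar, and E. P. Xing. Sample complexity of nonparametric semi-supervised learning. arXiv:1809.03073, 2018.

[13] J. Ding, Y. Wu, J. Xu, and D. Yang. The planted matching problem: Sharp threshold and infinite-order phase transition. arXiv:2103.09383, 2021.

[14] G. Semerjian, G. Sicuro, and L. Zdeborová. Recovery thresholds in the sparse planted matching problem. arXiv:2005.11274, 2020.

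[15] M. Moharrami, C. Moore, and J. Xu. The planted matching problem: Phase transitions and exact results. Annals of Applied Probability, 2021.

[16] J. S. Bridle, A. J. R. Heading, and D. J. C. MacKay. Unsupervised classifiers, mutual information and 'phantom targets'. NIPS, 1991.

[17] D. Tanaka, D. Ikami, T. Yamasaki, and K. Aizawa. Joint optimization framework for learning with noisy labels. CVPR, 2018.

[18] Y. Liu and H. Guo. Peer loss functions: Learning from noisy labels without knowing noise rates. ICML, 2020.

[19] W. Hoeffding. A class of statistics with asymptotically normal distribution. Annals of Mathematical Statistics, 1948.

[20] A. J. Weiss and E. Weinstein. A lower bound on the mean-square error in random parameter estimation. IEEE Transactions on Information Theory, 1985.

[21] T. L. H. Wee, K. Y. Yang, Z. Fan, and C. Mao. Geometric planted matchings in high dimensions: The power of multiple views. arXiv:2607.09026, 2026.

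# Supplementary Material

## A. Proof of Theorem 2

**Upper bound.** Put $m=A-1/K$ and $U=U(f-u,f-u)$. Then
$$
\big(\sqrt{\max\{0,U\}}-|m|\big)^2\le|U-m^2|.
$$
By Theorem 1, the right side has mean at most $\sqrt{3/K}$. Since $m\ge-1/K$, we also have $0\le|m|-m\le2/K$. The bound follows from $(x+y)^2\le2x^2+2y^2$.

**Lower bound.** Give each row one entry $2/(K+1)$, and let all its other entries be $1/(K+1)$. Under $\nu_\theta$, the large entry is placed on the true label with probability $\theta$, and otherwise on a label drawn uniformly from all $K$. Majority vote has accuracy $\theta+(1-\theta)/K$.

Let $c_i$ be the position of the large entry in row $i$. The likelihood ratio of the observations under $\nu_\theta$ and $\nu_0$ is
$$
\Lambda=\mathbb E_\sigma\prod_i\big(1+\theta(K\mathbf 1[c_i=\sigma(i)]-1)\big).
$$
Let $F$ be the number of agreements between two independent uniform permutations, and put $w=K\theta^2/(1-\theta^2)$. Since $\mathbb E\binom Fs=1/s!$ for $s\le K$,
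$$
\mathbb E_0\Lambda^2=(1-\theta^2)^K\,\mathbb E(1+w)^F\le(1-\theta^2)^Ke^{w}\le\exp\frac{K\theta^4}{1-\theta^2}.
$$
For $\theta=K^{-1/4}/2$ this is at most $e^{1/12}$, so the total variation distance is below $1/2$. The two accuracies differ by at least $\theta/2$. Under one of the two laws, any estimator is therefore off by at least $\theta/4$ with probability at least $1/4$. ∎

## B. Proof of Theorem 3(a)

There are at most $(\ln K)^{k+1}$ cells. Before centering, $h^Q(T_i)_{\sigma(i)}$ has mean $\nu(Q)$. Centering changes this mean by at most $(k+1)/K$, and the centered map has $V\le k+1$. By (2), Chebyshev's inequality and a union bound, the event
$$
\mathcal E=\big\{\max_Q|\hat\nu(Q)-\nu(Q)|\le K^{-1/3}\big\}
$$
has probability tending to one.

Define the deterministic function $\varphi_K(r)=\nu(Q)+K^{-1/4}$ for $r\in Q$, and let $S^K$ be the scores formed from it. On $\mathcal E$, we have $|\hat\varphi/\varphi_K-1|\le K^{-1/12}$ everywhere.

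Condition on $\sigma$ and put $L^K_{ij}=S^K_{i\sigma(j)}/S^K_{i\sigma(i)}$. The rows of $L^K$ are independent. For $j\ne i$, write $\mathbb E\sqrt{L^K_{ij}}=\mu_K/(K-1)$. If $\nu'$ is the law of $r^{(1)}$, then
$$
\mu_K=ke^{-g}\sum_Q\nu(Q)\sqrt{\frac{\nu'(Q)+K^{-1/4}}{\nu(Q)+K^{-1/4}}}
\le ke^{-g}\sum_Q\sqrt{\nu(Q)\nu'(Q)}+o(1)=\mu+o(1).
$$
The last equality uses that the partitions are nested and generate the Borel sets. The cell averages of the two densities then converge in $L^1(\lambda)$ by the martingale convergence theorem.

Suppose that $\mathcal E$ holds and that $\psi=\sigma^{-1}\hat\sigma$ moves exactly $n$ groups. Optimality of $\hat\sigma$ implies
$$
\prod_{i:\psi(i)\ne i}\sqrt{L^K_{i\psi(i)}}\ \ge\ \Big(\frac{1-K^{-1/12}}{1+K^{-1/12}}\Big)^{n/2}.
$$
At most $(K)_n$ permutations move exactly $n$ groups. By Markov's inequality and (3), the probability that one of them satisfies this inequality is at most
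$$
2(\mu+o(1))^ne^{-(n-2)^2/(2K)},
$$
where $o(1)$ is uniform in $n$. For every $\delta>0$, the sum of these bounds over $n\ge(2\max\{0,\ln\mu\}+\delta)K$ tends to zero. ∎

## C. Proof of Theorem 3(b)

We first bound the error on one group by a ratio of moments. We then control this ratio for a family of cycles through that group.

**Lemma 5.** *Let $P$ denote the posterior. For each observation, let $\sim$ be a symmetric relation on namings of positive posterior probability, such that $\sigma\sim\sigma'$ implies $\sigma(1)\ne\sigma'(1)$. At the true naming $\sigma$, put*
$$
R=\sum_{\sigma'\sim\sigma}\sqrt{P(\sigma')/P(\sigma)}.
$$
*If $0<\mathbb ER^2<\infty$, every learner satisfies $\Pr[\hat\sigma(1)\ne\sigma(1)]\ge(\mathbb ER)^2/(4\,\mathbb ER^2)$.*

*Proof.* Condition on the observations and on the learner's randomness. The conditional mean of $R$ is $\sum\sqrt{P(\sigma)P(\sigma')}$, summed over ordered related pairs. In every pair, at least one naming disagrees with $\hat\sigma(1)$. By symmetry, $\mathbb ER\le2\,\mathbb E\big[R\,\mathbf 1[\hat\sigma(1)\ne\sigma(1)]\big]$. Now apply Cauchy–Schwarz. ∎

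**One row.** Assume $\mu>1$, so that $k\ge2$. Put $L_{ij}=S_{i\sigma(j)}/S_{i\sigma(i)}$. The rows of $L$ are independent, and their law does not depend on $\sigma$.

Let $X=\ln\big(\varphi(r^{(1)})/\varphi(r)\big)$, where $r$ is drawn from the probability measure $(k/\rho)\sqrt{\varphi(r)\varphi(r^{(1)})}\,d\lambda$. Exchanging coordinates $0$ and $1$ shows that $X$ is symmetric. Also $\mathbb Ee^{X/2}\le k/\rho$, so $X$ is integrable with mean zero.

For distinct $i,j,j'$ and any Borel set $I\subset\mathbb R$,
$$
\mathbb E\big[\sqrt{L_{ij}}\,\mathbf 1[\ln L_{ij}\in I]\big]=\frac{\mu}{K-1}\Pr[X\in I], \tag{4}
$$
$$
\mathbb E\sqrt{L_{ij}L_{ij'}}\le\frac{\kappa}{(K-1)(K-2)},\qquad \kappa=(k-1)\mu. \tag{5}
$$
Eq. (4) holds because, with probability $ke^{-g}/(K-1)$, group $i$ has no gold sample and has $\sigma(j)$ as a target. For (5), the corresponding probability for two targets is $k(k-1)e^{-g}/((K-1)(K-2))$. Given this event, the expectation is at most $\int\sqrt{\varphi(r^{(1)})\varphi(r^{(2)})}\,d\lambda=\rho/k$.

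**Tame cycles.** Call a block of $\tau$ real numbers *tame* if every entry has absolute value at most $M$ and the sum has absolute value at most $\tau\ln\mu$. Let $p$ be the probability that $\tau$ independent copies of $X$ form a tame block. By the law of large numbers, we can fix $\tau$ and then $M$ so that $\mu^{\tau/2}>2$ and $p\ge1/2$. Put
$$
q=\mu^{-1/2}p^{-1/\tau}<1,\qquad D=\kappa\mu^{-2}p^{-3}e^{\tau M},\qquad n=\tau\lceil\ln^2K\rceil .
$$

Consider directed cycles $C=(i_1,\dots,i_n)$ of distinct groups, with $i_1=i_{n+1}=1$. The *step* of $C$ at $i_v$ is $\ln L_{i_vi_{v+1}}$, and the *weight* of $C$ is $\omega(C)=\prod_v\sqrt{L_{i_vi_{v+1}}}$.

For an offset $d\in\{0,\dots,\tau-1\}$, cut the cyclic sequence of steps into $n/\tau$ blocks, starting after position $d$. Let $R_d$ be the total weight of the cycles whose blocks are all tame. Let $R$ be the total weight of the cycles for which this holds at some offset. Then $R_0\le R\le\sum_dR_d$.

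Each such cycle defines a naming $\sigma'$ by $\sigma'(i_v)=\sigma(i_{v+1})$, with $\sigma'=\sigma$ off the cycle, and $\omega(C)=\sqrt{P(\sigma')/P(\sigma)}$. Returning from $\sigma'$ to $\sigma$ reverses the cycle and negates every step, which preserves tameness. Hence $R$ has the form required in Lemma 5.

**Lemma 6.** *The mean of $R_d$ does not depend on $d$, and for every $d$,*
$$
\limsup_{K\to\infty}\frac{\mathbb ER_d^2}{(\mathbb ER_d)^2}\le\frac{D}{(1-q)^2}.
$$

*Proof.* Put $Z=\mu^np^{n/\tau}$. By (4), independence of the rows and $n^2=o(K)$,
$$
\mathbb ER_d=(K-1)_{n-1}\,(K-1)^{-n}Z=(1+o(1))\,Z/K .
$$

Expand $R_d^2$ over pairs $(C,C')$. A cycle with tame blocks has $\omega(C)\le\mu^{n/2}$. The pairs with $C=C'$ thus contribute at most $(1+o(1))Kq^n=o(1)$ to the ratio.

If $C\ne C'$, their common vertices and arcs form $s\ge1$ maximal disjoint directed paths, some of which may be single vertices. Let these paths have $a_1,\dots,a_s\ge0$ arcs, with the first path containing group 1, and put $a=\sum_va_v$. The union of the cycles has $2n-a$ arcs and $2n-a-s$ vertices. The cycles leave the last vertex of each common path by different arcs, and we call these $s$ vertices *splits*. Every other vertex has one outgoing arc in the union.

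The product $\omega(C)\omega(C')$ has one factor $\sqrt L$ for each arc of the union, and an extra factor for each common arc. A run of $a_v$ steps consists of at most $a_v/\tau$ full blocks and at most $2\tau$ other steps. By tameness, the extra factors multiply to at most $\mu^{a/2}e^{s\tau M}$.

After using this bound, we keep the tameness constraint only on the blocks of $C$ with no step at a split, and on the blocks of $C'$ with no step at a common vertex. We discard at most $s$ blocks of $C$ and at most $a/\tau+2s$ blocks of $C'$. The retained blocks involve disjoint sets of rows. By (4) and (5), the expected contribution of the pair is at most
$$
\Big(\frac{\mu}{K-1}\Big)^{2n-a-2s}\Big(\frac{\kappa}{(K-1)(K-2)}\Big)^{s}\,p^{(2n-a)/\tau-3s}\,\mu^{a/2}e^{s\tau M}.
$$

Fix the lengths of the common paths and their positions in both cycles. There are at most $(K-1)^{2n-a-s-1}$ choices of vertices, and together they contribute at most
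$$
\frac{Z^2D^sq^a}{(K-1)(K-2)^s}.
$$
Given the lengths, the first path has at most $a_1+1$ placements, since it contains position 1 of both cycles. Every other path has at most $n^2$ placements. Summing over the lengths and dividing by $(\mathbb ER_d)^2$ gives at most
$$
(1+o(1))\,\frac{D}{(1-q)^2}\sum_{s\ge1}\Big(\frac{Dn^2}{(1-q)(K-2)}\Big)^{s-1}=\frac{D+o(1)}{(1-q)^2}. \qquad ∎
$$

We can now finish the proof of Theorem 3(b). We have $\mathbb ER\ge\mathbb ER_0$ and $\mathbb ER^2\le\tau\sum_d\mathbb ER_d^2$. The same argument applies to every group, so Lemmas 5 and 6 give
$$
\liminf_{K\to\infty}\mathrm{err}\ge\frac{(1-q)^2}{4\tau^2D}>0 .
$$

Finally, suppose that $\nu$ is invariant under all coordinate permutations. Then $\varphi=1$ and every $L_{ij}$ is $0$ or $1$. We take $\tau=1$, $M=0$ and $p=1$. The extra factors on common arcs are now at most $1$, so the terms $\mu^{a/2}$ and $\mu^{n/2}$ drop out of the proof of Lemma 6. The lemma then holds with $q=1/\mu$ and $D=(k-1)/\mu$, and the lower bound becomes $(\mu-1)^2/(4(k-1)\mu)$. ∎
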